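# Ripple: A Non-linear Mean with Quadratic Speedup over Linear Aggregation on Relayed Links, and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

HyperPrism proposes to accelerate decentralized learning by replacing linear averages with Kolmogorov means. We ask how much any non-linear mean can gain when each device stores only its model and applies the same update in every round. We study convex Lipschitz losses on fixed undirected networks.

Consider scalar models on a path where $k$ devices hold data and consecutive ones are $\ell$ hops apart. To bring every device within $\epsilon$ of the optimal loss, aggregation by a fixed Kolmogorov mean needs $\Omega(k^2\ell^2/\epsilon^2)$ rounds, whatever its weights and step sizes. We present *Ripple*, which adds a small sine term to the arithmetic mean and needs only $O(k^2\ell/\epsilon^2)$ rounds. We prove that this is optimal among all monotone non-expansive rules, by extracting an approximate counter from any such rule.

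At fixed accuracy, the largest possible speedup over the best linear rule on a network of diameter $D$ is $\Theta(D)$. It is attained on trees in which every device holds data. For averaged iterates, Ripple keeps its linear dependence on $\ell$ on every subdivided graph and in every dimension, with $\epsilon^{-3}$ in place of $\epsilon^{-2}$.

## 1 Introduction

In the simplest form of decentralized Distributed Machine Learning (DML), a device broadcasts its model, aggregates the models it receives, and takes a gradient step. It needs no momentum buffer, routing table or schedule. The cost is that linear averaging spreads information diffusively, so crossing $D$ hops takes about $D^2$ rounds. HyperPrism [4] and its predecessor AIMS [16] change the mean. Their motivation is that a high power mean resembles a maximum, and a maximum travels one hop per round.

Two questions decide how far this idea can go. **First**, *can a fixed mean beat every linear average in the worst case?* The maximum is fast in one direction only, and it forgets how many devices pull each way. Learning from non-IID data needs both directions and an approximate count. **Second**, *what limits all means at once?* The known quadratic lower bound for non-linear averaging [10] linearizes the update at consensus. It therefore says nothing about maxima or medians, or about a rule that seeks only accuracy $\epsilon$ and never reaches consensus.

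We answer both questions for convex Lipschitz losses, exact subgradients and time-invariant updates on fixed undirected networks. Our contributions are the following, with the first three stated for scalar models.

- We construct the **ripple mean** $\frac{a+b}{2}+\Delta\sin\frac{|a-b|}{2\Delta}$. On a path with $k$ data holders spaced $\ell$ hops apart, it gives convergence in $O(k^2\ell/\epsilon^2)$ rounds. Every Kolmogorov mean with a fixed common mirror map needs $\Omega(k^2\ell^2/\epsilon^2)$.
- We prove a **matching lower bound** $\Omega(k^2\ell/\epsilon^2)$ for all monotone non-expansive rules, with no smoothness or conservation assumption. In particular, when all $m$ devices on a path hold data, no such rule improves on the order $m^2/\epsilon^2$ of linear aggregation.
- We find the **largest possible gain**. At fixed accuracy it is a factor $\Theta(D)$, and it occurs even when all devices hold equally weighted losses.
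- We extend the construction to **all subdivided graphs and dimensions**, where averaged iterates converge in a number of rounds linear in $\ell$.

## 2 Related Work

**Non-linear Aggregation.** AIMS [16] and HyperPrism [4] average in a mirror space and give upper bounds on the loss. For a fixed mirror map, their update is distributed dual averaging [5] with a constant step. Kao and Subramanian [7] study power means and the maximum as consensus steps in optimization. Boudou *et al.* [2] show that non-affine aggregation of gradients destroys operator monotonicity, which is a different property from the order preservation used here.

**Lower Bounds for DML.** Boyd *et al.* [3] find the fastest symmetric linear averaging on a path. Olshevsky and Tsitsiklis [10] prove that differentiable memoryless rules need $\Omega(m^2\log(1/\epsilon))$ rounds for averaging on a path, assuming exact convergence in the limit. This is the closest earlier lower bound. Duchi *et al.* [5] show that their method needs a number of rounds of order at least the inverse spectral gap. The black-box bounds of Scaman *et al.* [12] allow memory and are only linear in the length of a path.

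**Acceleration with Extra Resources.** Diffusion can be beaten by momentum [9], by storing and forwarding separate messages for each neighbor [14], or by time-dependent weights [8]. The linear rule in our Theorem 5.8(a) adapts the weighted search tree of Olesker-Taylor and Zanetti [8].

**Approximate Counting.** Wang [15] proves that deterministic approximate counting requires linear width, using interval labels that also appear in [1]. Our Lemma 7.3 is Wang's argument with a larger alphabet and with the widths of the layers kept separate.

*Ripple uses no extra variable, message or clock. Our lower bound needs neither differentiability nor exact convergence, and it is tight in the number of data holders, their spacing and the accuracy together.*

## 3 Problem Formulation and Preliminaries

### 3.1 Problem Formulation

The network is a connected undirected graph with $m\ge2$ devices and diameter $D$. A set $K$ of $k\ge1$ devices, the *learners*, hold convex losses $f_i$. The other devices are *relays* and have $f_i=0$. Every device must approximately minimize

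$$F(w)=\frac1k\sum_{i\in K}f_i(w).\tag{1}$$

We write $F^*$ for the minimum. Models are scalar except in Theorem 5.9.

Let $\Gamma=\nabla\phi$ be a mirror map, that is, an increasing bijection of $\mathbb R$ with $\Gamma(0)=0$. Device $i$ stores $z_i^t=\Gamma(w_i^t)$. A *rule* is an iteration

$$z_i^{0}=0,\qquad z_i^{t+1}=U_i(z^t;g_i^t),\qquad g_i^t\in\partial f_i(w_i^t),\tag{2}$$

where $U_i$ reads only the coordinates of $i$ and its neighbors. The maps $\Gamma$ and $U_i$ may be tailored to the network, to $K$ and to the target accuracy. They do not depend on $t$.

Given a connected graph $H$ on $k\ge2$ learners, let $H_\ell$ be obtained by replacing each edge with a *route* of $\ell$ edges and $\ell-1$ relays. When $H$ is a path, we call this the *relayed path* $P_{k,\ell}$. Its diameter is $(k-1)\ell$.

### 3.2 Motivation

Under symmetric linear averaging, a route whose models lie on a straight line does not move. To advance at speed $\lambda$, it must bend, and it then sags by about $\lambda\ell^2$. Keeping the sag below $\epsilon$ forces $\lambda\lesssim\epsilon/\ell^2$.

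Under the maximum a tilted line rises without bending, and under the minimum it falls. Ripple alternates between these two behaviors as the slope varies. Every line is then close to one that rises and to one that falls, so the route can follow its ends in either direction while staying almost straight. The slope is transmitted with one rounding error that does not accumulate, as with regenerative repeaters in pulse-code modulation [11].

A learner, however, must add its own gradient to the slope. Along a path, the slope has to carry a running sum. This is the source of our lower bound.

## 4 The Design of Ripple Framework

For $\Delta>0$, define the *ripple mean*

$$R_\Delta(a,b)=\frac{a+b}{2}+\Delta\sin\frac{|a-b|}{2\Delta}.\tag{3}$$

Relays apply it to their two neighbors, and learners run ordinary decentralized subgradient descent. Vectors are processed coordinatewise. Below, $\Pi$ is clipping to $[-1,1]$, except in Theorem 5.9, where it is the identity.

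**Algorithm 1** Ripple Framework on $H_\ell$.

1. **Input:** weight $\beta$, step size $\eta$, amplitude $\Delta$. Set all $w_i^0=0$.
2. **For** $t=0,1,\dots$, each device $i$ in parallel:
   - broadcasts $w_i^t$ to its neighbors;
   - if it is a relay with neighbors $u,v$, sets $w_i^{t+1}=R_\Delta(w_u^t,w_v^t)$;
   - if it is a learner, sets $w_i^{t+1}=\Pi\big(w_i^t+\beta\sum_{u\sim i}(w_u^t-w_i^t)-\eta g_i^t\big)$.

## 5 Analytical Results

We give the assumptions, state the bounds, and compare them with earlier ones. Longer proofs are in the Appendix.

### 5.1 Assumptions

**Assumption 5.1** (Losses)**.** Each $f_i:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz, and $F$ has a minimizer in $[-1,1]$.

**Definition 5.2** (Convergence Time)**.** The convergence time of a rule at accuracy $\epsilon$ is the least $T$ such that $F(w_i^t)-F^*\le\epsilon$ for every device $i$ and all $t\ge T$. This must hold for all losses satisfying Assumption 5.1 and all choices of subgradients.

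**Definition 5.3** (Stable Rule)**.** A rule is *stable* if it is monotone and non-expansive: each $U_i(z;g)$ is non-decreasing in $z$, non-increasing in $g$, and 1-Lipschitz in $z$ for the maximum norm.

Stable rules include aggregation by maxima, minima, medians, trimmed means, log-sum-exp and clipped differences, in any mirror space. Different devices may use different means and step sizes. They may also project their models, clip their gradients, or use only gradient signs.

**Definition 5.4** (Kolmogorov Rule)**.** A *Kolmogorov rule* has $U_i(z;g)=\sum_j a_{ij}z_j-\eta_i g$, optionally clipped to $[\Gamma(-1),\Gamma(1)]$. Here $A=(a_{ij})$ is any non-negative row-stochastic matrix supported on the edges and the diagonal, and $\eta_i\ge0$. The rule is *linear* if $\Gamma$ is the identity.

HyperPrism with a fixed degree $p$ is the case $\Gamma(w)=\operatorname{sign}(w)|w|^p$.

### 5.2 Ripple Mean

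**Proposition 5.5** (Rising and Falling Slopes)**.** *The map $R_\Delta$ is symmetric, non-decreasing, lies between its arguments, and commutes with adding a constant. Let $S_\pm=\{s:\sin(|s|/\Delta)=\pm1\}$. Then*

$$R_\Delta(x-s,x+s)=x\pm\Delta\qquad\text{for }s\in S_\pm,\tag{4}$$

*and every closed interval of length $10\Delta$ meets both $S_+$ and $S_-$.*

Indeed, $x\mapsto\Delta\sin(|x|/(2\Delta))$ is $\frac12$-Lipschitz and vanishes at $0$, and consecutive points of either set are at most $3\pi\Delta$ apart. In particular, Ripple with $\beta=1/4$ is a stable rule on $P_{k,\ell}$.

**Lemma 5.6** (Relay)**.** *Number a route $0,\dots,\ell$. Suppose that its end values $a^t=w_0^t$ and $b^t=w_\ell^t$ change by at most $\Delta$ in each round before time $t$. Then*

$$\Big|w_i^t-a^t-\frac i\ell(b^t-a^t)\Big|\le10\Delta\min(i,\ell-i).\tag{5}$$

Thus a learner reads $(b^t-a^t)/\ell$ from its adjacent relay with error at most $10\Delta$, however long the route is.

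**Theorem 5.7** (Optimal Convergence on Relayed Paths)**.** *There is an absolute constant $c>0$ such that the following hold on $P_{k,\ell}$ for all $k\ge2$, $\ell\ge1$ and $0<\epsilon\le2^{-12}$.*

*(a) Ripple with $\beta=\frac14$, $\eta=\frac{\epsilon}{12k^2\ell}$ and $\Delta=\frac{\eta\epsilon}{40}$ has $T\le\lceil480\,k^2\ell/\epsilon^2\rceil$.*

*(b) Every stable rule has $T\ge c\,k^2\ell/\epsilon^2$.*

*(c) Every Kolmogorov rule has $T\ge c\,k^2\ell^2/\epsilon^2$.*

Part (c) is also tight, by part (a) of the next theorem.

**Theorem 5.8** (Largest Possible Gain)**.** *Let $0<\epsilon\le2^{-12}$.*

*(a) On every network and for every $K$, some linear rule has $T\le\lceil400D^2/\epsilon^2\rceil$. Every deterministic algorithm, even with memory, has $T\ge D/2$.*

*(b) For every $\ell\ge1$ there is a tree of diameter $\ell+2$ with $O(\ell/\epsilon)$ devices, all of them learners, on which a stable rule has $T\le\lceil1920\,\ell/\epsilon^2\rceil$, while every Kolmogorov rule has $T\ge2^{-13}\ell^2/\epsilon^2$.*

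**Theorem 5.9** (General Graphs and Dimensions)**.** *Let $H$ have maximum degree $\rho$ and Laplacian spectral gap $\lambda_2$, and put $\chi=\rho/\lambda_2$. Let the $f_i:\mathbb R^d\to\mathbb R$ be convex with subgradients in $[-1,1]^d$, and let $F$ have a minimizer in $[-1,1]^d$. For $0<\epsilon\le1$ there are parameters and a horizon*

$$T=O\big(\ell\,\chi\log^3(2k)/\epsilon^3\big),$$

*depending only on $H,\ell,\epsilon$, for which unclipped Ripple on $H_\ell$ satisfies $F\big(\frac1T\sum_{t<T}w_i^t\big)-F^*\le40\,\epsilon d$ at every device.*

The factor $d$ is the scale of this problem class, since the initial gap can equal $d$.

HyperPrism also adapts its degree over time, which Definition 5.4 does not cover. Adaptation does not remove the quadratic dependence on $D$.

**Proposition 5.10** (Adaptive Degrees)**.** *On $P_{k,\ell}$ with $D\ge2$, take HyperPrism's weights, which are $1/3$ on every edge. Let $0\le\eta\le1/3$, and run*

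$$w_i^{t+1}=\Big(\sum_j a_{ij}(w_j^t)^p-\eta f_i'(w_i^t)\Big)^{1/p},\qquad p=p_i^t\ge1,$$

*from $w^0=2$. There are convex, 1-Lipschitz, 1-smooth losses with $F$ minimized at $1$ such that, for every choice of the degrees $p_i^t$, some device has loss gap above $1/16$ for all $t\le D^2/16$.*

### 5.3 Comparison to Previous Work

Table 1: Rounds on a path of diameter $D$. In the first three rows, every device has an input.

| Source | Class of updates | Lower bound | Upper bound |
|---|---|---|---|
| Duchi *et al.* [5] | dual averaging, standard weights | $\Omega(D^2)$ | $\tilde O(D^2/\epsilon^2)$ |
| Olshevsky, Tsitsiklis [10] | differentiable exact averaging | $\Omega(D^2\log\frac1\epsilon)$ | |
| Scaman *et al.* [12] | black-box, with memory | $\Omega(D/\epsilon)$ | |
| Theorems 5.7(c), 5.8(a) | Kolmogorov rules on $P_{k,\ell}$ | $\Omega(D^2/\epsilon^2)$ | $O(D^2/\epsilon^2)$ |
| Theorem 5.7(a), (b) | stable rules on $P_{k,\ell}$ | $\Omega(kD/\epsilon^2)$ | $O(kD/\epsilon^2)$ |

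The last two rows split the classical $D^2$ into two factors. One is distance, which every algorithm pays. The other can be reduced from $D$ to the number of gradients that must be added, and no stable rule reduces it further.

Our criterion concerns the model that each device actually holds. HyperPrism's Theorem 5.7 instead bounds the best iterate of a network-wide mean, and it also assumes smooth losses.

## 6 Conclusion

A fixed non-linear mean can outperform all linear aggregation on an undirected network, by a factor of order the diameter. On relayed paths, a fixed Kolmogorov mean gains only a constant factor, while the ripple mean is optimal among stable rules.

These results are theoretical, and we report no experiments. The matching bounds concern scalar models and time-invariant rules. We leave open whether $\epsilon^{-3}$ in Theorem 5.9 can be improved, and whether the speedup survives arbitrary link failures.

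## References

[1] M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, and S. Zhou. The white-box adversarial data stream model. arXiv:2204.09136, 2022.

[2] T. Boudou, B. Le Bars, N. Gupta, and A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.

[3] S. Boyd, P. Diaconis, J. Sun, and L. Xiao. Fastest mixing Markov chain on a path. *American Mathematical Monthly*, 113(1):70–74, 2006.

[4] H. Du, Y. Chen, R. Yang, Y. Li, and L. Kong. HyperPrism: An adaptive non-linear aggregation framework for distributed machine learning over non-IID data and time-varying communication links. In *NeurIPS*, 2024.

[5] J. Duchi, A. Agarwal, and M. Wainwright. Dual averaging for distributed optimization: Convergence analysis and network scaling. *IEEE Transactions on Automatic Control*, 2012.

[6] S. Gaubert and J. Gunawardena. The Perron–Frobenius theorem for homogeneous, monotone functions. *Transactions of the AMS*, 2004.

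[7] H. Kao and V. Subramanian. Nonlinear consensus for distributed optimization. arXiv:2303.06792, 2023.

[8] S. Olesker-Taylor and L. Zanetti. Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816, 2021.

[9] A. Olshevsky. Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control. arXiv:1411.4186, 2014.

[10] A. Olshevsky and J. N. Tsitsiklis. A lower bound for distributed averaging algorithms. arXiv:1003.5941, 2010.

[11] B. M. Oliver, J. R. Pierce, and C. E. Shannon. The philosophy of PCM. *Proceedings of the IRE*, 1948.

[12] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. In *NeurIPS*, 2018.

[13] E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.

[14] T. Vogels, L. He, A. Koloskova, T. Lin, S. P. Karimireddy, S. U. Stich, and M. Jaggi. RelaySum for decentralized deep learning on heterogeneous data. In *NeurIPS*, 2021.

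[15] Y. Wang. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149, 2024.

[16] R. Yang, H. Du, A. Wibisono, and P. Baker. Aggregation in the mirror space (AIMS): Fast, accurate distributed machine learning in military settings. In *MILCOM*, 2022.

## 7 Appendix

### 7.1 Main Notations

Vector inequalities, maxima and limits are coordinatewise. A scalar added to a vector is added to every coordinate.

| Symbol | Description |
|---|---|
| $\gamma$ | a vector of frozen gradients in $[-1,1]^K$, extended by $0$ at relays |
| $\bar\gamma$ | the mean of $\gamma$ over the learners |
| $\operatorname{osc}y$ | $\max_i y_i-\min_i y_i$ |
| $Z_+,\ Z_-$ | $\Gamma(1/2)$ and $-\Gamma(-1/2)$ |
| $x_+$ | $\max(x,0)$ |

### 7.2 Proof of Lemma 5.6

Fix $s\in S_+$ and let $c^r=\min(a^r,b^r-s\ell)$. We claim that $w_i^r\ge si+c^r$ for all $i$ and all $r\le t$. This holds at $r=0$, and it holds at both ends at all times. For an interior $i$, monotonicity and (4) give

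$$w_i^{r+1}\ge si+c^r+\Delta\ge si+c^{r+1}.$$

Let $\sigma=(b^t-a^t)/\ell$ and choose $s\in S_+\cap[\sigma-10\Delta,\sigma]$. Then $c^t=a^t$, so $w_i^t\ge a^t+\sigma i-10\Delta i$.

Likewise, $w_i^t\le si+\max(a^t,b^t-s\ell)$ for $s\in S_-$. Choosing such an $s$ in $[\sigma,\sigma+10\Delta]$ gives $w_i^t\le a^t+\sigma i+10\Delta i$. Reversing the route gives the bounds with error $10\Delta(\ell-i)$. □

### 7.3 Proof of the Scalar Upper Bounds

All three scalar upper bounds follow from one comparison argument.

**Lemma 7.1** (Moving Profiles)**.** *Let $\epsilon\le1$, let $\Gamma$ be the identity, and let $U_i(z;g)=\Pi(M_i(z)-\eta_ig)$ with $0\le\eta_i\le\eta$. Assume that each $M_i$ is non-decreasing and commutes with adding a constant. Whenever $\eta_i>0$, assume that $M_i$ is a linear average with self-weight at least $1/2$.*

*Suppose that $\lambda>0$ and that for each $\gamma$ with $\bar\gamma\le-\epsilon/4$ there is a vector $y$ with $\operatorname{osc}y\le W$ and*

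$$M_i(y)-\eta_i\gamma_i-y_i\ge\lambda\qquad\text{for all }i.\tag{6}$$

*Suppose the same holds with "$\le-\lambda$" when $\bar\gamma\ge\epsilon/4$. If $W+4\eta<\epsilon/2$, then $T\le\lceil1/\lambda\rceil$.*

*Proof.* Take $\theta\in[-1,1]$ and $\gamma_i\in\partial f_i(\theta)$ with $\bar\gamma\le-\epsilon/4$. Normalize the corresponding $y$ so that $\max y=0$, and put $c_t=\min(\lambda t,\theta-4\eta)$. We show by induction that $w^t\ge y+c_t$. This is true at $t=0$.

If $\eta_i=0$ or $w_i^t<\theta$, then $\eta_ig_i^t\le\eta_i\gamma_i$. By (6), the value before clipping is at least $y_i+c_t+\lambda$.

Otherwise $w_i^t\ge\theta\ge y_i+c_t+4\eta$. The self-weight then contributes an extra $2\eta$, while $g_i^t\le\gamma_i+2$ costs at most $2\eta$. So the same bound holds. Since $c_{t+1}\le c_t+\lambda$ and $y_i+c_{t+1}\le1$, the claim survives clipping.

Hence every model exceeds $\theta-\epsilon/2$ once $t\ge1/\lambda$. Suppose that at such a time some model $w$ lies to the left of a minimizer $w^*\in[-1,1]$ and has gap above $\epsilon$. Then $\theta=w+\epsilon/2$ lies in $[-1,w^*)$ and has gap above $\epsilon/2$. By convexity, every subgradient of $F$ at $\theta$ is at most $-\epsilon/4$. We obtain $w>\theta-\epsilon/2=w$, a contradiction. Models to the right of $w^*$ are handled symmetrically. □

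We call the left side of (6) the *increment*. We construct only the rising profiles. For falling profiles, replace $S_+$ by $S_-$ and reverse the sign of the speed.

**Theorem 5.7(a).** Number the learners $1,\dots,k$. Let $y$ be affine on route $j$, with a slope $s_j\in S_+$ within $5\Delta$ of $4\eta\sum_{i\le j}(\gamma_i-\bar\gamma)$. Put $s_0=s_k=0$. Each relay has increment $\Delta$ by (4). Learner $j$ has increment

$$\tfrac14(s_j-s_{j-1})-\eta\gamma_j\ \ge\ -\eta\bar\gamma-\tfrac52\Delta\ \ge\ \Delta.$$

The partial sums have absolute value at most $2j(k-j)/k\le k/2$, so $|s_j|\le3\eta k$. We may take $W=3\eta k^2\ell=\epsilon/4$. Since $4\eta\le\epsilon/12$, Lemma 7.1 applies with $\lambda=\Delta$. □

**Theorem 5.8(a).** Take a rooted spanning tree of depth at most $D$, and let $\mu_v$ be the number of learners in the subtree of $v$. A device with $\mu_v=0$ copies its parent. Any other device puts weight $1/4$ on its parent (if it has one), weight $\mu_u/(4\mu_v)$ on each child $u$, and the rest on itself. Learner $v$ uses step size $\eta/\mu_v$, and all models are clipped. Set

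$$\eta=\frac{\epsilon}{50D},\qquad\lambda=\frac{\eta\epsilon}{4(D+1)},\qquad\Sigma_v=\sum_{u\text{ in the subtree of }v}(\eta\gamma_u+\lambda\mu_u).$$

The numbers $\mu_u$ in this subtree sum to at most $(D+1)\mu_v$. Thus $|\Sigma_v|\le2\eta\mu_v$, and $\Sigma_{\rm root}\le0$ when $\bar\gamma\le-\epsilon/4$.

Put $y_v=y_{\rm parent}-4\Sigma_v/\mu_v$, or $y_v=y_{\rm parent}-\lambda$ if $\mu_v=0$. Every increment equals $\lambda$, except at the root, where it is $\lambda-\Sigma_{\rm root}/k\ge\lambda$. Lemma 7.1 applies with $W=16\eta D$.

For the lower bound, take two devices at distance $D$. Their open balls of radius $D/2$ are disjoint, so one ball contains at most half of the learners. Give those learners zero loss. Give all other learners $|w-1|$ in one instance and $|w+1|$ in another. Before time $D/2$, the center of the ball cannot distinguish the instances, and its gap is at least $1/2$ in one of them. □

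**Theorem 5.8(b), upper bound.** Take a path of $\ell$ edges and attach $N=\lceil8(\ell+1)/\epsilon\rceil$ leaves to each of its two ends, which we call hubs. Put $\eta=\epsilon/(48\ell)$ and $\Delta=\eta\epsilon/40$. The rule is as follows, with all models clipped.

- A leaf averages itself and its hub equally, and uses step size $\eta$.
- A hub puts weight $1/4$ on itself, $1/4$ on its path neighbor, and $1/2$ on the average of its leaves.
- Interior path devices use $R_\Delta$. No path device takes a gradient step.

Let $\gamma_L,\gamma_R$ be the means of $\gamma$ over the two groups of leaves, and let $\gamma'=(\gamma_L+\gamma_R)/2$. The path contains at most a fraction $\epsilon/16$ of the devices, so $\bar\gamma\le-\epsilon/4$ implies $\gamma'\le-\epsilon/8$.

On the path, give $y$ a slope in $S_+$ within $5\Delta$ of $2\eta(\gamma_L-\gamma_R)$. At a leaf $u$, put $y_u=y_{\rm hub}-2(\eta\gamma_u+\Delta)$. Leaves and interior devices have increment $\Delta$. Each hub has increment at least $-\eta\gamma'-\frac94\Delta\ge\Delta$. Lemma 7.1 applies with $W=10\eta\ell$ and $\lambda=\Delta$. □

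### 7.4 Proof of the Lower Bounds for Kolmogorov Rules

Here and in Section 7.5, assume that $T$ is finite. Both sections use the following two constructions.

**Ramp losses.** Given $\gamma$ with $\bar\gamma\le-2\epsilon$, let $f_i(w)=\gamma_iw+(1-\gamma_i)(w-1)_+$ for $i\in K$. Then $F$ is minimized at $1$, and every $w<1/2$ has gap above $\epsilon$. Hence $T\ge1$ and

$$g_i^t\ge\gamma_i\ \text{ for all }i,t,\qquad z^T\ge Z_+.\tag{7}$$

**Short intervals.** The interval $[0,1/2]$ contains at least $1/(64\epsilon)$ intervals of length $16\epsilon$ with disjoint interiors. So one of them, $I_+=[\theta_+-8\epsilon,\theta_++8\epsilon]$, has an image under $\Gamma$ of length at most $64\epsilon Z_+$. Choose $I_-\subseteq[-1/2,0]$ with center $\theta_-$ in the same way, with image of length at most $64\epsilon Z_-$.

**Lemma 7.2.** *Suppose that the network is a tree containing a path of $r\ge1$ edges. Suppose that deleting these edges leaves at least $k/4$ learners in the component of each endpoint. Then every Kolmogorov rule has $T\ge2^{-13}r^2/\epsilon^2$.*

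*Proof.* Let $\pi$ be a stationary distribution of $A$. Every tree edge is a cut, so $c_{uv}:=\pi_ua_{uv}=\pi_va_{vu}$. These numbers sum to at most $1$ over the edges. For a set $X$ of devices, let $\omega(X)=\sum_{i\in X\cap K}\pi_i\eta_i$, and let $\omega_0=\omega(K)$.

Use the ramp losses with $\gamma_i=-2\epsilon$ at every learner. By induction, $z^t$ is bounded above by the non-negative sequence given by $\hat z^0=0$ and $\hat z_i^{t+1}=(A\hat z^t)_i-\eta_i\gamma_i$. This holds with or without clipping. By (7),

$$Z_+\le\pi^\top\hat z^T=2\epsilon\omega_0T.\tag{8}$$

In particular, $\omega_0>0$.

Edge number $\lceil r/2\rceil$ of the path splits the tree into two parts. One part, $X$, has $\omega(X)\ge\omega_0/2$. Let $X'$ be the endpoint component on the opposite side. At least $r/2$ consecutive path edges separate $X$ from $X'$.

Give the learners in $X$ the loss $w/8$, those in $X'$ the loss $|w-\theta_+|$, and all others zero. Then $F(w)-F(\theta_+)\ge|w-\theta_+|/8$. From time $T$ on, all models lie in $I_+$ and clipping is inactive.

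Let $uv$ be one of the separating edges, with $u$ on the side of $X$. In each later round, the sum of $\pi_iz_i^t$ over that side changes by

$$c_{uv}(z_v^t-z_u^t)-\omega(X)/8.$$

The sum stays bounded. Hence $c_{uv}>0$, and the time average of $z_v^t-z_u^t$ tends to $\omega(X)/(8c_{uv})$. Summing over the separating edges and using Cauchy–Schwarz gives

$$64\epsilon Z_+\ \ge\ \frac{\omega_0}{16}\sum\frac1{c_{uv}}\ \ge\ \frac{\omega_0r^2}{64}.$$

Combining this with (8) proves the lemma. □

For Theorem 5.7(c), use the path from learner $\lceil k/4\rceil$ to learner $k+1-\lceil k/4\rceil$, which has $r\ge k\ell/4$ edges. For Theorem 5.8(b), use the path between the hubs, which has $r=\ell$. □

### 7.5 Proof of Theorem 5.7(b)

We turn a fast stable rule into an approximate counter with few states. The following lemma, adapted from Wang [15], says that such a counter cannot exist.

**Lemma 7.3** (Counting)**.** *A deterministic automaton, whose transitions may depend on the position, reads a word in $\{0,\dots,q\}^n$ with $q\ge1$. Let $N_j$ be its number of reachable states after $j$ letters. If words with the same final state have sums differing by at most $E$, then*

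$$\sum_{j=1}^n(jq+1-N_j)_+\le E(nq+1).\tag{9}$$

*Proof.* Label each state by the smallest interval containing the sums of all words that reach it. For an integer $0\le x\le jq$, let $r_j(x)\ge x$ be the largest right endpoint among the labels in layer $j$ that contain $x$. Call $x$ *missed* in layer $j$ if it is not the left endpoint of any label there. Layer $j$ misses at least $(jq+1-N_j)_+$ integers.

If $I$ is a label in layer $j<n$, then each of $I$ and $I+1$ is contained in a label of layer $j+1$. So $r_{j+1}(x)\ge r_j(x)$, and $r_{j+1}(x)\ge r_j(x)+1$ when $x$ is missed in layer $j$.

Final labels have length at most $E$. Hence $r_n(x)-x\le E$, and $r_n(x)-x\le E-1$ when $x$ is missed in layer $n$. Each of the $nq+1$ integers is therefore missed at most $E$ times. □

**Setup.** Replacing $U_i(z;g)$ by $-U_i(-z;-g)$ and $\Gamma(w)$ by $-\Gamma(-w)$ preserves stability and $T$. We may therefore assume $Z_+\ge Z_-$. Put $\lambda=Z_+/T$.

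Number the devices $0,\dots,D$, and let edge $e$ join $e-1$ and $e$. The *slopes* of a vector $y$ are $(\partial y)_e=y_e-y_{e-1}$. For $s\in\mathbb R^D$, define

$$h_v(s;\gamma)=U_v(y;\gamma_v),\qquad\text{where }\partial y=s\text{ and }y_v=0.$$

This depends only on $s_v$, $s_{v+1}$ and $\gamma_v$, with $s_0$ and $s_{D+1}$ absent. It is non-increasing in $s_v$ and $\gamma_v$. It is non-decreasing and 1-Lipschitz in $s_{v+1}$. Monotonicity gives a propagation property:

> **(P)** Suppose that $h_v(s;\gamma)<h_v(s';\gamma')$ and $\gamma_v=\gamma'_v$, and that either $v=0$ or $s_v\le s'_v$. Then $v<D$ and $s_{v+1}<s'_{v+1}$.

Non-expansiveness, applied to a shift by $y_v$, gives for every $y$

$$\begin{aligned}h_v(\partial y;\gamma)&\ge U_v(y;\gamma_v)-y_v&&\text{if }y_v\ge0,\\ h_v(\partial y;\gamma)&\le U_v(y;\gamma_v)-y_v&&\text{if }y_v\le0.\end{aligned}\tag{10}$$

**Step 1: Speed gives slopes with a margin.** We show that

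$$\begin{aligned}\bar\gamma\le-2\epsilon&\ \Longrightarrow\ \text{some }s\text{ has }h_v(s;\gamma)\ge\lambda\text{ for all }v,\\ \bar\gamma\ge2\epsilon&\ \Longrightarrow\ \text{some }s\text{ has }h_v(s;\gamma)<0\text{ for all }v.\end{aligned}\tag{11}$$

For the first statement, run the rule on the ramp losses. Following a standard construction in non-linear Perron–Frobenius theory [6], set

$$y=\max_{0\le t<T}(z^t-\lambda t)\ge0.$$

Stability and (7) give $U(y;\gamma)\ge U(z^t;\gamma)-\lambda t\ge z^{t+1}-\lambda t$ for each $t<T$. Since $z^T-\lambda T\ge0=z^0$, it follows that

$$U(y;\gamma)\ge\lambda+\max_{1\le t\le T}(z^t-\lambda t)\ge\lambda+y.$$

By (10), $s=\partial y$ works. The reflected argument proves the second statement, with $h_v\le-Z_-/T$.

**Step 2: Accuracy gives narrow envelopes.** Let $n=\lfloor k/2\rfloor\ge k/3$. The devices $v<n\ell$ include exactly the first $n$ learners. Give these learners the loss $w/2$, and give the other learners $|w-\theta_+|$. Then $F(w)-F(\theta_+)\ge|w-\theta_+|/4$, so all models eventually lie in $I_+$.

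Let $y=\limsup_t z^t$. Its coordinates lie in $\Gamma(I_+)\subseteq[0,\infty)$. Each device $v<n\ell$ has a constant gradient $g_v$, so monotonicity and continuity give $U_v(y;g_v)\ge y_v$. Put $\overline s=\partial y$.

Next give the first $n$ learners zero loss and the others $|w-\theta_-|$. Let $\underline s$ be the slopes of $\liminf_t z^t$, whose coordinates lie in $\Gamma(I_-)\subseteq(-\infty,0]$. The corresponding inequality is reversed.

By (10) and monotonicity in the gradient,

$$h_v(\underline s;\gamma)\le0\le h_v(\overline s;\gamma)\qquad(v<n\ell)\tag{12}$$

whenever the first $n$ learners have gradients in $[0,1/2]$. Slopes telescope, so over any set of consecutive edges,

$$\sum_e(\overline s_e-\underline s_e)\le128\,\epsilon Z_+.\tag{13}$$

**Step 3: The automaton.** For each edge $e\le n\ell$, choose a finite set $\Lambda_e$. If $\overline s_e<\underline s_e$, let $\Lambda_e=\{\overline s_e\}$. Otherwise let $\Lambda_e$ be a grid in $[\underline s_e,\overline s_e]$ that contains both endpoints, has gaps at most $\lambda/2$, and satisfies

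$$|\Lambda_e|\le2+2(\overline s_e-\underline s_e)/\lambda.\tag{14}$$

Let $q=\lfloor1/(768\epsilon)\rfloor\ge5$. A word $a\in\{0,\dots,q\}^n$ assigns the gradient $a_j/(2q)$ to learner $j$. For $v=0,\dots,n\ell-1$ in turn, let $\sigma_{v+1}$ be the least point of $\Lambda_{v+1}$ that makes $h_v(\sigma;\gamma)\ge0$. If there is none, let $\sigma_{v+1}=\overline s_{v+1}$. At every such $v$:

1. either $h_v(\sigma;\gamma)\ge0$ or $\sigma_{v+1}=\overline s_{v+1}$;
2. either $h_v(\sigma;\gamma)\le\lambda/2$ or $\sigma_{v+1}\le\underline s_{v+1}$.

To see the second property, suppose $\sigma_{v+1}>\underline s_{v+1}$. Then $h_v$ is negative either at $\sigma_{v+1}$ or at the preceding grid point, and $h_v$ is 1-Lipschitz in this argument.

The state of the automaton after $j$ letters is $\sigma_{j\ell}$.

**Step 4: The automaton counts.** Suppose that two words have the same final state, and that their gradient sums satisfy $Q-Q'\ge4\epsilon k$. Extend both gradient vectors by giving each remaining learner the value

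$$-\frac{Q+Q'}{2(k-n)}\in[-\tfrac12,0].$$

The resulting vectors $\gamma,\gamma'$ have $\bar\gamma\ge2\epsilon$ and $\bar\gamma'\le-2\epsilon$. By (11), there are slopes $s,s'$ with $h_v(s;\gamma)<0$ and $h_v(s';\gamma')\ge\lambda$ for all $v$. Let $\sigma,\sigma'$ be the two runs of the automaton.

By (12), induction with (P) gives $s_e<\overline s_e$ for all $e\le n\ell$. A second induction, using (P) and property 1, gives $s_e<\sigma_e$.

In the same way, (12) gives $\underline s_e<s'_e$, and then property 2 gives $\sigma'_e<s'_e$. Therefore

$$s_{n\ell}<\sigma_{n\ell}=\sigma'_{n\ell}<s'_{n\ell}.$$

The two gradient vectors agree at all $v\ge n\ell$. We can thus apply (P) at $v=n\ell,\dots,D$, and at $v=D$ it yields a contradiction.

It follows that words with the same final state have letter sums differing by at most $8q\epsilon k\le k/96\le n/32$.

**Step 5: Counting the states.** Let $\mathcal J$ be the set of integers $j$ with $n/2\le j\le n$. Lemma 7.3 with $E=n/32$ gives

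$$\sum_{j\in\mathcal J}(N_j-2)\ \ge\ \sum_{j\in\mathcal J}(jq-1)-\frac n{32}(nq+1)\ \ge\ \frac n2\cdot\frac{nq}4-\frac{n^2q}{16}=\frac{n^2q}{16}.\tag{15}$$

Relays read no letters. Hence $\sigma_{j\ell}$ is a function of $\sigma_e$ for each of the $\ell$ edges $e$ of route $j$, and $N_j\le|\Lambda_e|$ for every such edge.

For $j\in\mathcal J$ we have $N_j\ge2$. Otherwise the words $0^n$ and $q^j0^{n-j}$ would have the same final state, although their sums differ by $jq>E$. So $\overline s_e\ge\underline s_e$ on all these routes, and (14) applies there. Averaging (14) over each route and using (13) gives

$$\sum_{j\in\mathcal J}(N_j-2)\le\frac{2}{\lambda\ell}\cdot128\,\epsilon Z_+=\frac{256\,\epsilon T}{\ell}.$$

Together with (15), this yields $T\ge\ell n^2q/(4096\epsilon)$. Since $n\ge k/3$ and $q\ge1/(1536\epsilon)$, the theorem follows. □

### 7.6 Proof of Theorem 5.9

Unmarked norms are maximum norms or the operator norms they induce. Let $L$ be the Laplacian of $H$, let $J=\frac1k\mathbf 1\mathbf 1^\top$, and define

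$$\tau=\int_0^\infty\|e^{-sL}-J\|\,ds,\qquad\nu=\int_0^\infty\|Le^{-sL}\|\,ds.$$

**Graph constants.** We have $e^{-\lambda_2s}\le\|e^{-sL}-J\|\le\min(2,\sqrt k\,e^{-\lambda_2s})$ and $\lambda_2\le\|L\|\le2\rho$. Hence

$$\frac1{2\rho}\le\tau\le\frac{1+\ln k}{\lambda_2}.$$

We bound $\nu$ by interpolation, in the manner of Stein [13]. For $\|a\|_1=\|b\|_\infty=1$, let $\varphi(\zeta)=a^\top e^{-\zeta L}b$. Then $|\varphi|\le1$ on the positive real axis and $|\varphi|\le\sqrt k$ on the closed right half-plane. The three-lines theorem in the variable $\log\zeta$ gives $|\varphi(\zeta)|\le k^{|\arg\zeta|/\pi}$.

Thus $|\varphi|\le e^{1/4}$ on the disc of radius $s/(2\ln(2k))$ about $s>0$. Cauchy's estimate gives the middle term in

$$\|Le^{-sL}\|\le\min\Big(2\rho,\ \frac{3\ln(2k)}{s},\ 2\rho\sqrt k\,e^{-\lambda_2s}\Big).$$

Integrating, and using $\chi\le k^3$ for connected graphs, gives $\nu=O(\log^2(2k))$.

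**Parameters.** Set

$$\beta=\frac{\epsilon}{24\rho(\nu+1)},\qquad\eta=\frac{\epsilon\beta}{2\tau\ell},\qquad\Delta=2(\nu+1)\eta,\qquad T=\Big\lceil\frac1{\eta\epsilon}\Big\rceil.$$

Then $T$ has the stated order. Also $12\beta\rho\Delta=\epsilon\eta$, $\eta\le\epsilon$, and $10\Delta\ell\le\epsilon^2/(2\tau\rho)\le\epsilon$.

**Consensus.** Fix one coordinate, and let $x^t\in\mathbb R^k$ list the learners' values. We prove by induction that $\|x^{t+1}-x^t\|\le\Delta$. If this holds for all steps before time $t$, Lemma 5.6 gives, for $r\le t$ and $\alpha=\beta/\ell$,

$$x^{r+1}=x^r-\alpha Lx^r-\eta g^r+\xi^r,\qquad\|\xi^r\|\le10\beta\rho\Delta\le\epsilon\eta.\tag{16}$$

The piecewise linear interpolation on $[0,t]$ therefore satisfies $\dot x=-\alpha Lx+b$ almost everywhere, where

$$\|b\|\le\eta+10\beta\rho\Delta+2\alpha\rho\Delta\le2\eta.$$

From $x^t=\int_0^te^{-\alpha(t-s)L}b(s)\,ds$ we get

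$$\|\alpha Lx^t\|\le2\eta\nu,\qquad\|x^t-Jx^t\|\le2\eta\tau/\alpha=\epsilon.$$

By (16), the next step has size at most $2\eta\nu+2\eta=\Delta$. This closes the induction.

Let $\bar w^t\in\mathbb R^d$ be the mean of the learners' models. Every learner is within $\epsilon$ of $\bar w^t$. By (5), every relay is within $2\epsilon$ of it.

**Loss.** Averaging (16) gives $\bar w^{t+1}=\bar w^t-\eta\bar g^t+\bar\xi^t$, with $\|\bar\xi^t\|\le\epsilon\eta$. Let $w^*\in[-1,1]^d$ be a minimizer, and put $\delta_t=F(\bar w^t)-F^*$ and $V_t=\|\bar w^t-w^*\|_2^2$.

Convexity and the consensus bound give $\langle\bar g^t,\bar w^t-w^*\rangle\ge\delta_t-2\epsilon d$. Also $2|\langle\bar\xi^t,\bar w^t-w^*\rangle|\le\eta\epsilon(d+V_t)$, and the squared Euclidean length of the step is at most $4\eta^2d\le4\eta\epsilon d$. Hence

$$V_{t+1}\le(1+\eta\epsilon)V_t-2\eta\delta_t+9\eta\epsilon d.$$

Divide by $(1+\eta\epsilon)^{t+1}$ and sum over $t<T$. Since $V_0\le d$ and $1\le\eta\epsilon T\le2$, we obtain

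$$\frac1T\sum_{t<T}\delta_t\le5e^2\epsilon d<37\epsilon d.$$

Passing from $\bar w^t$ to any device's model costs at most $2\epsilon d$. Convexity of $F$ completes the proof. □

### 7.7 Proof of Proposition 5.10

Number the devices $0,\dots,D$ and put $r=\lceil D/2\rceil$. Learners at positions $i\ge r$ receive the loss $\frac12(w-1)^2$ on $[0,2]$, extended by its tangent lines. They make up at least half of the learners. All other losses are zero.

All models stay in $[1,2]$. The upper bound holds because gradients are non-negative on this interval. The lower bound holds because

$$\sum_ja_{ij}w_j^p-1\ \ge\ \frac{w_i^p-1}{3}\ \ge\ \frac{w_i-1}{3}\ \ge\ \eta f_i'(w_i).$$

Let $u^t=2-w^t$. For $i<r$, the power mean inequality gives $u_i^{t+1}\le(Au^t)_i$, whatever the degree. Define

$$b_i^t=\frac{(i+1/2)^2+2t/3}{r^2}.$$

Then $b_i^{t+1}=(Ab^t)_i$ for $0\le i<r$, while $b^0\ge0=u^0$ and $b_r^t\ge1\ge u_r^t$. By induction, $u_i^t\le b_i^t$ for all $i\le r$.

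For $t\le D^2/16\le r^2/4$, this gives $u_0^t\le\frac14+\frac16<\frac12$. Hence $w_0^t>3/2$, and $F(w_0^t)-F^*>1/16$. □
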